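\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}

\title{Curve Refinement without a Controller:\\ Quadratic Depth in the Plane, Linear Depth in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
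\maketitle

\begin{abstract}
We study the realization of refined polygonal curves by networks with no controller coordinates: the state is a point of the plane, and every layer is an invertible piecewise linear deformation. With a controller, the $n$th Koch and Hilbert polygons are known to have exact realizations of fixed width and depth $O(n)$. We prove that without one the optimal depth has order $n^2$, and that a single extra coordinate brings it back to order $n$, still with invertible layers.

The lower bound holds for every non-straight polygonal generator made of contracting similarities, with no restriction on the weights. It comes from a twisting inequality, by which the cost of winding a curve is multiplied by the logarithm of the number of places where it winds. The matching construction applies under a polygonal separation condition and replaces the loop controller by a horseshoe. We also obtain a sharp trade-off between the number and the complexity of the layers, a quadratic size bound for planar coupling flows, and the optimal depth $\log^2(1/\varepsilon)$, up to constants, for approximating the Koch curve.
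\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Refinement produces functions that have exponentially many linear pieces and yet are computed by small networks. For scalar binary refinement, exact ReLU realizations of fixed width and depth $O(n)$ were found in \cite{source}. Bolorkhuu and Gantumur \cite{loop} extended this to vector-valued curves, with the aim of generating fractal curves such as those of Koch and Hilbert. For these open curves their depth bound was $O(n^2)$. It has since been lowered to $O(n)$ in \cite{affine}, and for general lattice refinement in \cite{atlas}. Counting linear pieces shows that the linear order cannot be improved \cite{telgarsky,LW}.

These networks carry a \emph{controller}: auxiliary coordinates that follow the digits of the parameter while the output is assembled elsewhere. The Koch polygon is usually pictured differently, as a segment that is repeatedly bent inside the plane. We ask what it costs for a network to work in this way.

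\begin{quote}
\emph{How many elementary deformations of the plane are needed to turn a segment into the $n$th refinement iterate?}
\end{quote}

This is a quantitative Schoenflies problem. It is also the depth problem for piecewise linear normalizing flows in the plane, and for leaky ReLU networks of width two.

Two lower-bound methods are available. One is the count of linear pieces. The other is that a spiral takes many steps to unwind, as in the bi-Lipschitz factorization problem of Freedman and He \cite{FH} and the morphing bound of \cite[Theorem~2]{morph}. For the Koch polygon each method gives order $n$. We show that the two costs multiply, and that their product is the true answer.

Related work on narrow networks concerns which maps can be approximated at all \cite{park,hwang}. Depth lower bounds for invertible architectures were obtained in \cite{KMR} by counting parameters. To our knowledge, no superlinear lower bound was known for the curves considered here, and no polynomial upper bound was known for them in the planar invertible model.

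\subsection{Main results}

We abbreviate continuous piecewise linear, with finitely many pieces, to CPwL. An \emph{arc} is an injective continuous curve. For $\lambda>0$, let $\sigma_\lambda:\R^d\to\R^d$ apply the leaky rectifier $s\mapsto\ReLU(s)-\lambda\ReLU(-s)$ to the last coordinate. A \emph{flow of depth $L$} is a map
\[
H=A_L\circ\sigma_{\lambda_L}\circ A_{L-1}\circ\cdots\circ\sigma_{\lambda_1}\circ A_0,
\]
with arbitrary invertible affine maps $A_i$ and arbitrary $\lambda_i>0$. Identify $\R^2$ with $\R^2\times\{0\}\subset\R^3$, and put $e=(1,0)$. For $\gamma:[0,1]\to\R^2$ and $d\in\{2,3\}$, let $\dep_d(\gamma)$ be the least depth of a flow in $\R^d$ with $H(te)=\gamma(t)$ on $[0,1]$, or $\infty$ if there is none.

Fix invertible affine maps $f_0,\dots,f_{M-1}$ of the plane, where $M\ge2$. Fix also increasing affine maps $\tau_j:[0,1]\to[0,1]$ whose images have disjoint interiors and are numbered from left to right. A \emph{refinement sequence} consists of CPwL curves $\gamma_n:[0,1]\to\R^2$ with
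\begin{equation}\label{eq:ref}
\gamma_{n+1}\circ\tau_j=f_j\circ\gamma_n,\qquad n\ge0,\quad 0\le j<M.
\end{equation}
The remaining parts of $\gamma_{n+1}$ are its \emph{connectors}. For a word $w$, we write $f_w$ and $\tau_w$ for the corresponding compositions.

The \emph{polygonal generators} of \cite{loop} are the following special case. One is given vertices $0=p_0,p_1,\dots,p_M=e$, the maps satisfy $f_j(0)=p_j$ and $f_j(e)=p_{j+1}$, and one takes $\tau_j(t)=(t+j)/M$ and $\gamma_0(t)=te$.

\begin{definition}
A refinement sequence is \emph{turning} if it is uniformly bounded, the $f_j$ are contracting similarities with no common fixed point, and for two words $u,v$ of equal length the orthogonal parts of $f_u$ and $f_v$ are distinct and have the same determinant.

It is \emph{separated} if there are $m\ge1$ and closed polygonal discs $P_n$ with at most $m$ vertices such that, for all $n\ge0$:
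\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\gamma_n$ is a crosscut of $P_n$, that is, an arc in $P_n$ meeting $\partial P_n$ exactly at its endpoints;
\item the discs $f_j(P_n)$ lie in $P_{n+1}$ and have disjoint interiors;
\item the connectors of $\gamma_{n+1}$ avoid these interiors and have at most $m$ affine pieces in all.
\end{enumerate}
\end{definition}

Every polygonal generator with contracting similarities and non-collinear vertices is turning. The Koch and Hilbert sequences are both turning and separated. These facts are verified in Section~\ref{sec:app}.

\begin{theorem}\label{thm:main}
Let $(\gamma_n)$ be a refinement sequence. There are $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item If the sequence is turning, then $\dep_2(\gamma_n)\ge cn^2$ and $\dep_3(\gamma_n)\ge cn$.
\item If the sequence is separated, then $\dep_2(\gamma_n)\le Cn^2$ and $\dep_3(\gamma_n)\le Cn$.
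\end{enumerate}
In particular, the Koch and Hilbert polygons satisfy $\dep_2(\gamma_n)\asymp n^2$ and $\dep_3(\gamma_n)\asymp n$.
\end{theorem}

The planar lower bound does not depend on the parametrization, and it allows much stronger layers. A map has \emph{at most $K$ pieces} if its domain is covered by $K$ closed convex polyhedra on each of which it is affine. A \emph{coupling layer} is a CPwL homeomorphism $(x,y)\mapsto(x,u(x,y))$, composed on both sides with invertible affine maps.

\begin{theorem}\label{thm:lower}
Let $(\gamma_n)$ be turning. There is $c>0$ such that the following holds for all large $n$. Suppose that $\gamma_n$ is an arc and that a composition $H_L\circ\cdots\circ H_1$ of CPwL homeomorphisms of the plane maps a segment onto its trace.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item If each $H_i$ has at most $K$ pieces, where $2\le K\le2^{cn}$, then $L\ge cn^2/\log K$.
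\item If each $H_i$ is a coupling layer whose function $u$ is computed by a ReLU network of any width and depth, then these networks have at least $cn^2$ hidden neurons in total.
\end{enumerate}
\end{theorem}

In (b) every layer may run a controller of its own. Linear size is ruled out because the controller must be discarded when the layer ends.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} collects extension and factorization tools, which are needed only for the upper bounds. Section~\ref{sec:lower} proves the twisting inequality and the lower bounds, and can be read first. Section~\ref{sec:upper} builds the horseshoe and proves the upper bounds. Examples and consequences are in Section~\ref{sec:app}, and open questions are in Section~\ref{sec:concl}.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Complexity and length}

The \emph{complexity} of a CPwL map on a compact polyhedron is the least number of simplices in a triangulation on whose simplices it is affine. For a map on the whole plane we use the number of pieces. A quantity is \emph{bounded} if it has a bound depending only on $M$ and on the complexity of the given data, and not on their coordinates. Compositions and inverses preserve bounded complexity. The \emph{support} of a homeomorphism is the closure of the set of points it moves. Products of maps are compositions.

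The \emph{length} $\ell(H)$ of a homeomorphism of $\R^d$ is the least $L$ such that, on every compact set, $H$ agrees with some flow of depth at most $L$. Affine maps have length zero, and
\[
\ell(HH')\le\ell(H)+\ell(H'),\qquad \ell(H^{-1})=\ell(H),\qquad \ell(H\times\id_\R)\le\ell(H).
\]

For a CPwL function $a:\R\to\R$, set
\[
S_a(x,y):=(x,y+a(x)),\qquad \sigma^a_\lambda:=S_a\sigma_\lambda S_a^{-1}.
\]
The map $\sigma_\lambda^a$ fixes all points on or above the graph of $a$, and multiplies vertical distances below it by $\lambda$. If $A(x,y)=(x+cy,y)$, then
\[
\sigma_{1/2}A\sigma_2A^{-1}(x,y)=(x+c\min\{y,0\},y).
\]
Exchanging coordinates and expanding $a$ in hinge functions gives
\begin{equation}\label{eq:shear}
\ell(S_a)\le2\cdot\#\{\text{breakpoints of }a\}.
\end{equation}

\subsection{Extension of homeomorphisms}

The first part of the next lemma is the compatible triangulation argument of \cite{ASS}.

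\begin{lemma}[Extension]\label{lem:ext}
The following extensions exist and have bounded complexity.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item A CPwL homeomorphism between the boundaries of two polygonal discs extends to a CPwL homeomorphism between the discs.
\item An orientation-preserving CPwL homeomorphism between two polygonal discs extends to a compactly supported CPwL homeomorphism of the plane.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Subdivide the boundaries into corresponding edges on which the map is affine. Triangulate each disc by diagonals, and redraw both triangulations in one regular polygon, with corresponding vertices at the same places. Compose one of the two resulting homeomorphisms with the inverse of the other.

(b) Enclose both discs in a large square. In each of the two annuli, draw disjoint arcs from two corresponding points of the inner boundary to two fixed points of the square. Following a triangulation keeps the number of edges bounded. Each annulus is now cut into two discs, whose boundaries correspond because orientation is preserved. Apply (a), using the identity on the boundary of the square.
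\end{proof}

\subsection{Factorization of homeomorphisms}

Call a homeomorphism \emph{vertical} if it has the form $(x,y)\mapsto(x,u(x,y))$.

\begin{lemma}[Vertical maps]\label{lem:vertical}
A vertical CPwL homeomorphism $h$ with compact support in $(0,1)\times\R$ can be written as
\[
h=\sigma_{\lambda_r}^{a_r}\cdots\sigma_{\lambda_1}^{a_1},
\]
where the $a_i$ vanish outside $(0,1)$, and both $r$ and the numbers of breakpoints are bounded.
\end{lemma}

\begin{proof}
Choose boundedly many nodes $0=x_0<\dots<x_q=1$ such that the support lies over $(x_1,x_{q-1})$, and each slab $[x_k,x_{k+1}]\times\R$ is divided into regions of linearity by non-crossing edges joining its two sides. Use no edges in the first and last slabs.

For an edge $\zeta$, let $c_\zeta$ be the value of $\log\partial_yu$ just below $\zeta$ minus its value just above. For an endpoint $v$ of an edge, let $c_v$ be the same jump along the vertical line through $v$. By telescoping, $c_v$ is the sum of $c_\zeta$ over the edges reaching $v$ from the left, and also over those reaching it from the right. By compact support, the $c_\zeta$ in each slab sum to zero, as do the $c_v$ on each vertical line.

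Let $b_\zeta$ be the function that is affine between nodes, has the endpoints of $\zeta$ on its graph, and vanishes at all other nodes and outside $[0,1]$. Define $b_v$ likewise from the single point $v$. Then, almost everywhere,
\begin{equation}\label{eq:jump}
\log\partial_yu=\sum_\zeta c_\zeta\mathbf 1_{\{y<b_\zeta(x)\}}-\sum_vc_v\mathbf 1_{\{y<b_v(x)\}}.
\end{equation}
Indeed, on a given slab its own edges produce the left side. The edges of the adjacent slabs cancel the vertices on its two sides. All other terms are multiples of $\mathbf 1_{\{y<0\}}$ with total coefficient zero. The last observation also covers $x\notin[0,1]$.

Write the right side of \eqref{eq:jump} as $\sum_{i=1}^rc_i\mathbf 1_{\{y<b_i(x)\}}$. Put $h_0=\id$ and $h_i=\sigma^{a_i}_{\lambda_i}h_{i-1}$, where $\lambda_i=\exp(c_i)$ and the graph of $a_i$ is the image of the graph of $b_i$ under $h_{i-1}$. Inductively, $a_i$ vanishes outside $(0,1)$. By the chain rule, $h_r$ and $h$ have the same vertical derivative almost everywhere. Both are the identity for large $y$, so they coincide.
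\end{proof}

We shall use the morphing theorem of Alamdari et al.\ \cite[Theorem~1]{morph}: two straight-line planar drawings of a connected graph on $N$ vertices, with the same faces and the same outer face, are joined by a motion through straight-line planar drawings that consists of $O(N)$ steps. In each step all vertices move with constant velocities parallel to one line.

\begin{lemma}[Directional factorization]\label{lem:factor}
A CPwL homeomorphism $h$ supported in the interior of a triangle $\Delta$ is a product of boundedly many homeomorphisms of bounded complexity, each supported in $\Delta$ and moving all points parallel to one line. In particular, $\ell(h)$ is bounded.
\end{lemma}

\begin{proof}
The set where $h$ is not locally affine consists of boundedly many segments in $\Int\Delta$. Complete it to a triangulation of $\Delta$ with no new vertices on $\partial\Delta$, and apply the morphing theorem to this triangulation and its image.

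Step $k$ induces a simplicial homeomorphism $g_k:\Delta_{k-1}\to\Delta_k$ between consecutive outer triangles, which moves points parallel to one line. The affine map $A_k$ that agrees with $g_k$ on $\partial\Delta_{k-1}$ moves points parallel to the same line. Put $B_0=\id$ and $B_k=A_k\cdots A_1$. Each map
\[
B_k^{-1}g_kB_{k-1}=B_{k-1}^{-1}(A_k^{-1}g_k)B_{k-1}
\]
fixes $\partial\Delta$ and moves points parallel to one line. Extend these maps by the identity. Their product is $h$, since the last $B_k$ is the identity. Each factor is affinely conjugate to a map as in Lemma~\ref{lem:vertical}, so its length is bounded by \eqref{eq:shear}.
\end{proof}

\section{The twisting inequality and the lower bounds}\label{sec:lower}

\subsection{Overview}

A block of $s$ layers can wind a curve about $s$ times around a well-chosen point. However, the block has at most $2^s$ pieces. If many more than $2^s$ points are marked, then most of them share a piece with another marked point, and the segment joining the two stays straight. This segment is a barrier that prevents the block from adding more than one turn. The argument has three parts.
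\begin{enumerate}[leftmargin=2em]
\item In \S\ref{ss:wind} we define twist and winding, and prove the barrier property.
\item In \S\ref{ss:ineq} we find a marked point that has a barrier in every block.
\item In \S\ref{ss:growth} we show that $\gamma_n$ has twist of order $n$ in exponentially many disjoint discs. It therefore needs order $n$ blocks of order $n$ layers each.
\end{enumerate}

\subsection{Twist and winding}\label{ss:wind}

For an arc $\gamma$, let $\Theta_\gamma(s,t)$ be a continuous argument of $\gamma(t)-\gamma(s)$ on the convex set $\{s<t\}$. This is the secant angle used by Hopf \cite{hopf}. The \emph{twist} of $\gamma$ is
\[
\tw(\gamma):=\sup\Theta_\gamma-\inf\Theta_\gamma.
\]
It is invariant under reparametrization and under similarities. For a polygonal arc $\alpha$ starting at $z$, the \emph{winding} $\omega(\alpha)$ is the oscillation of a continuous argument of $\alpha(t)-z$ along $\alpha\setminus\{z\}$.

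\begin{lemma}\label{lem:twistwind}
A polygonal arc of twist greater than $T$ has a subarc which, suitably oriented, has winding greater than $T/2$.
\end{lemma}

\begin{proof}
Choose pairs with $|\Theta(s,t)-\Theta(s',t')|>T$ and $s\le s'$. Then $s<t'$, and $\Theta(s,t')$ differs by more than $T/2$ from $\Theta(s,t)$ or from $\Theta(s',t')$. In the first case follow the arc forward from time $s$. In the second, follow it backward from time $t'$.
\end{proof}

The next lemma is a form of the familiar fact that disjoint arcs across an annulus twist by nearly the same amount; compare \cite{MM}.

\begin{lemma}[Barrier]\label{lem:barrier}
Let $D$ be a closed round disc. Let $\alpha,\beta\subset D$ be polygonal arcs starting at $z\in\Int D$, with $\beta$ ending on $\partial D$. If $\alpha\cap\beta=\{z\}$ or $\alpha\subset\beta$, then $\omega(\alpha)\le\omega(\beta)+2\pi$.
\end{lemma}

\begin{proof}
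The case $\alpha\subset\beta$ is clear. Otherwise, take polar coordinates about $z$, with the radius normalized to equal $1$ on $\partial D$. Both arcs lift to paths in the strip $\R\times[0,1]$, starting on its bottom side at their initial directions.

Suppose that $\omega(\alpha)>\omega(\beta)+2\pi$. Then the lift of $\beta$ can be chosen with its angular range strictly inside that of the lift of $\alpha$. The former joins the bottom of the strip to the top, and the latter passes from its left to its right or conversely. Hence the lifts meet. A meeting at positive radius gives a common point other than $z$. A meeting at radius zero means that the arcs share an initial segment. Both contradict $\alpha\cap\beta=\{z\}$.
\end{proof}

\subsection{The twisting inequality}\label{ss:ineq}

Say that a polygonal arc is \emph{$(N,T)$-twisted} if it has $N$ subarcs of twist greater than $T$, lying in the interiors of $N$ pairwise disjoint closed round discs, one in each.

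\begin{theorem}[Twisting inequality]\label{thm:twist}
Let $F_1,\dots,F_B$ be CPwL homeomorphisms of the plane, each of which is a coupling layer or has at most $K$ pieces. If $F_B\cdots F_1$ maps a segment onto an $(N,T)$-twisted arc and $N>BK$, then $T<4\pi B$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:twistwind}, the interior of the $i$th disc contains a subarc of winding greater than $T/2$. Mark its initial point $z_i$. Put $G_b=F_B\cdots F_b$, so that the points $G_b^{-1}(z_i)$ are the positions of the marks just before $F_b$ acts.

For each $F_b$ that is not a coupling layer, assign every one of these $N$ positions to a piece of $F_b$ containing it. At most $K$ marks are alone in their piece. Since $N>BK$, some mark $z$ is never alone. Let $D$ be its disc, and let $\alpha_0\subset\Int D$ be the chosen subarc starting at $z$.

For each $b$ there is a segment $\Sigma_b$ starting at $G_b^{-1}(z)$ such that
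\[
F_b(\Sigma_b)\text{ is a segment},\qquad G_b(\Sigma_b)\not\subset D.
\]
If $F_b$ is a coupling layer, it maps all lines of some direction to lines, and we take a long segment in that direction. Otherwise we join $G_b^{-1}(z)$ to another mark assigned to the same convex piece. The final position of that mark is outside $D$. Let $\alpha_b$ be the arc $G_b(\Sigma_b)$, stopped when it first reaches $\partial D$.

Fix $1\le b\le B$. The set $G_b^{-1}(\alpha_b)$ is part of $\Sigma_b$. The set $G_b^{-1}(\alpha_{b-1})$ is part of $F_{b-1}(\Sigma_{b-1})$ if $b\ge2$, and part of the original segment if $b=1$. So these two sets are straight segments with a common initial point. Either they meet only there, or one contains the other.

It follows that either $\alpha_{b-1}\cap\alpha_b=\{z\}$, or one of these arcs is an initial part of the other. In the latter case $\alpha_{b-1}\subset\alpha_b$, because $\alpha_b$ reaches $\partial D$ and $\alpha_{b-1}$ does not continue past a point of $\partial D$. Lemma~\ref{lem:barrier} gives
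\[
\omega(\alpha_{b-1})\le\omega(\alpha_b)+2\pi.
\]
Finally $\alpha_B\subset F_B(\Sigma_B)$ is straight, so $\omega(\alpha_B)=0$. Hence $T/2<\omega(\alpha_0)\le2\pi B$.
\end{proof}

\begin{corollary}\label{cor:count}
Suppose that a composition of $L$ CPwL homeomorphisms maps a segment onto a $(2^k,T)$-twisted arc, where $k\ge2$. Put $\mu=\min\{2^{k/2},T/(4\pi)\}-1$.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item If each layer has at most $K$ pieces, with $2\le K\le2^{k/2}$, then $L\ge k\mu/(4\log_2K)$.
\item If the layers are coupling layers with $\nu$ hidden neurons in total, then $\nu\ge k\mu/8$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that the layers are grouped into $B$ consecutive blocks, each of which is a coupling layer or has at most $2^{k/2}$ pieces. Either $B\ge2^{k/2}$ or Theorem~\ref{thm:twist} applies. In both cases $B-1\ge\mu$.

(a) Piece counts are submultiplicative under composition. We may therefore use blocks of $s=\lfloor k/(2\log_2K)\rfloor\ge k/(4\log_2K)$ layers, the last possibly shorter. Then $L\ge s(B-1)$.

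(b) Layers with $j$ neurons in total compose to a map with at most $2^j$ pieces, one for each activation pattern. Let every layer with more than $k/4$ neurons be a block by itself. In each run of the other layers, close a block as soon as it has more than $k/4$ neurons; it then has at most $k/2$. There are at most $4\nu/k$ blocks of these two kinds. Each run leaves at most one unfinished block, so $B\le8\nu/k+1$.
\end{proof}

\subsection{Growth of twist under refinement}\label{ss:growth}

\begin{lemma}\label{lem:growth}
Let $(\gamma_n)$ be turning. There is $c_1>0$ such that, whenever $n$ is large and $\gamma_n$ is an arc, it is $(2^k,c_1n)$-twisted for some $k\ge c_1n$.
\end{lemma}

\begin{proof}
By \eqref{eq:ref}, all earlier curves are arcs too. Let $u,v$ be the words in the definition, and let $q$ be their length. Their orthogonal parts differ by a rotation through an angle of absolute value $\delta\in(0,\pi]$. For $i+q\le n$, equation \eqref{eq:ref} gives
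\begin{equation}\label{eq:angles}
\Theta_{\gamma_{i+q}}(\tau_ws,\tau_wt)=\pm\Theta_{\gamma_i}(s,t)+\vartheta_w,\qquad w\in\{u,v\}.
\end{equation}
The sign is the common determinant. The constants $\vartheta_w$ may depend on $i$, but their difference is $\pm\delta$ modulo $2\pi$, so $|\vartheta_u-\vartheta_v|\ge\delta$. The range of $\Theta_{\gamma_{i+q}}$ thus contains two translates of one interval of length $\tw(\gamma_i)$, offset by at least $\delta$. Hence $\tw(\gamma_{i+q})\ge\tw(\gamma_i)+\delta$, and
\begin{equation}\label{eq:twgrowth}
\tw(\gamma_i)\ge\delta\lfloor i/q\rfloor,\qquad i\le n.
\end{equation}

Choose a large round disc $D$ that contains all the curves in its interior and is mapped into itself by every $f_j$. Two of the maps, say $f_a$ and $f_b$, have different fixed points. Thus $f_a^p(D)\cap f_b^p(D)=\emptyset$ for some $p$. Put $k=\lfloor n/(2p)\rfloor$. The $2^k$ discs $f_w(D)$ with $w\in\{a^p,b^p\}^k$ are pairwise disjoint. The interior of $f_w(D)$ contains the subarc $f_w\circ\gamma_{n-pk}$ of $\gamma_n$, whose twist is at least $\delta\lfloor n/(2q)\rfloor$.
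\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:main}(a)]
Theorem~\ref{thm:lower} follows from Lemma~\ref{lem:growth} and Corollary~\ref{cor:count}. In Theorem~\ref{thm:main}(a) we may assume that $\gamma_n$ is an arc, since otherwise both depths are infinite. The planar bound is then the case $K=2$.

By \eqref{eq:twgrowth}, $\gamma_q$ is not straight, so $\gamma_n$ has at least $M^{n-q}$ breakpoints. A flow of depth $L$ in any dimension has at most $2^L$ pieces on a segment. This gives the bound on $\dep_3$.
\end{proof}

\begin{remark}
At width two, invertibility of the weight matrices is no restriction. In a leaky ReLU network with positive slopes, the state traces a segment just after the last affine map of rank less than two, and the remaining layers form a flow. Theorem~\ref{thm:lower} applies to that flow.
\end{remark}

\section{The horseshoe and the realization theorem}\label{sec:upper}

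\subsection{Overview}

The residual map of \cite{loop} is $M$-to-one, so it cannot be a layer of a flow. We lift it to a horseshoe \cite{smale}, which stacks its branches at different heights. Storing discarded digits in a second coordinate is a standard device in dynamics \cite{moore}, and it underlies the residual memory of \cite{affine}. The difficulty here is that the second coordinate must hold the curve as well.
\begin{enumerate}[leftmargin=2em]
\item In \S\ref{ss:horse} we define a refinement operator $\cV$ on homeomorphisms, together with its horseshoe.
\item In \S\ref{ss:parallel} we show that $\cV^kh$ has length $O(k)$ in the plane when $h$ has bounded complexity. In space, one application of $\cV$ has constant cost for every $h$.
\item In \S\ref{ss:curves} we express $\gamma_n$ through $\cV$.
\end{enumerate}

\subsection{Refinement of homeomorphisms}\label{ss:horse}

Let $I_0=[0,1]$, $I_1=[2,3]$ and $U=I_0\cup I_1$. The second interval will hold mirror images. Put $\epsilon_j=0$ if $f_j$ preserves orientation and $\epsilon_j=1$ otherwise, and let
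\[
b:=2M+1,\qquad g_j(x):=\frac{x+2j+1}{b},\qquad 0\le j<M.
\]
The \emph{active intervals} are $2s+g_j(I_0)$ for $s\in\{0,1\}$. They are disjoint and lie in $\Int U$. The residual map $R$ sends $2s+g_j(I_0)$ affinely and increasingly onto $I_{s+\epsilon_j}$, with the index taken modulo $2$. The domain of $R^k$ consists of disjoint \emph{level-$k$ cells}, each mapped onto $I_0$ or $I_1$ with slope $b^k$.

Let $\cG$ be the group of CPwL homeomorphisms with compact support in $U\times\R$. Its elements preserve both bands $I_s\times\R$. For $h\in\cG$, define
\[
\cV h:=(R\times\id)^{-1}\,h\,(R\times\id)\quad\text{over each active interval},
\]
and let $\cV h$ be the identity elsewhere. Then $\cV$ is an endomorphism of $\cG$, and $\cV^kh$ acts by a compressed copy of $h$ over every level-$k$ cell.

Insert finitely many \emph{idle intervals} in $\Int U$, so that the active and idle intervals together form a list $J_1<\dots<J_{4r+2}$ of disjoint closed intervals. Let $R_i$ be the affine map of $J_i$ onto $I_0,I_1,I_1,I_0$ for $i\equiv1,2,3,4\pmod4$ respectively, increasing in the first two cases and decreasing in the last two. There is room before, between and after the active intervals, so we can arrange that $R_i=R$ whenever $J_i$ is active.

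For $0<\eta\le1$, put $\kappa_i=1$ if $J_i$ is active, and $\kappa_i=\operatorname{sign}(R_i')/\eta$ if it is idle.

\begin{lemma}[Horseshoe]\label{lem:horse}
For every $Y>3$ and $0<\eta\le1$, there are constants $c_i$ and a homeomorphism $\Phi$ of the plane such that, for $(x,y)\in[-Y,Y]^2$,
\begin{align*}
\Phi(x,y)&=(R_i(x),\,c_i+\kappa_iy)&&\text{if }x\in J_i,\\
\Phi(x,y)&\notin(\Int U)\times\R&&\text{if }x\notin\textstyle\bigcup_iJ_i.
\end{align*}
Moreover $\ell(\Phi)\le C_M$, independently of $Y$ and $\eta$.
\end{lemma}

\begin{proof}
Take $c_i=3Y\lceil i/2\rceil/\eta$. The first formula sends the sets $J_i\times[-Y,Y]$ to disjoint rectangles, two in each row. Odd rows are traversed from left to right, and even rows from right to left.

Join the two rectangles in each row by a trapezoid over $[1,2]$. Join consecutive rows by U-shaped polygons, alternately in $\{x\ge3\}$ and $\{x\le0\}$. Attach a rectangle at each of the two free ends. Since $\kappa_iR_i'>0$ for all $i$, the prescribed maps on the two ends of each joining piece are compatibly oriented. Lemma~\ref{lem:ext}(a) therefore maps the remaining strips of the square onto the added pieces.

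The result is an orientation-preserving homeomorphism from the square onto a serpentine disc, with complexity depending only on $M$. Apply Lemmas~\ref{lem:ext}(b) and~\ref{lem:factor}.
\end{proof}

\subsection{Parallel moves}\label{ss:parallel}

A vertical shear acts on all rows of the horseshoe at once. The large factors $\kappa_i$ make its effect on the idle intervals small. For a CPwL function $a$ vanishing outside $U$, define
\[
V_\eta a:=\kappa_i^{-1}\,a\circ R_i\ \text{ on }J_i,\qquad V_\eta a:=0\ \text{ elsewhere}.
\]
This function is again CPwL and vanishes outside $U$. By induction,
\begin{equation}\label{eq:profile}
V_\eta^ka=a\circ R^k\ \text{ on level-$k$ cells},\qquad |V_\eta^ka|\le\eta\|a\|_\infty\ \text{ elsewhere}.
\end{equation}
Lemma~\ref{lem:horse} gives $S_{V_\eta a}=\Phi^{-1}S_a\Phi$ for $|x|\le Y$ and $|y|\le Y-\|a\|_\infty$. Since $Y$ is arbitrary, iteration yields
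\begin{equation}\label{eq:shearcost}
\ell(S_{V_\eta^ka})\le\ell(S_a)+2C_Mk.
\end{equation}

\begin{proposition}[Parallel moves in the plane]\label{prop:plane}
For $h\in\cG$ and $k\ge0$ we have $\ell(\cV^kh)\le C(k+1)$, where $C$ depends only on $M$ and the complexity of $h$.
\end{proposition}

\begin{proof}
The case $k=0$ is Lemma~\ref{lem:factor}. Replacing $h$ by $\cV h$, we may assume that its support lies in the two open bands. It is then a product of two maps, one supported in each band. We treat the band $(0,1)\times\R$; the other differs only by a translation of coordinates.

\smallskip\noindent\emph{Case 1: $h$ is vertical.}
Fix a compact set. Conjugation by a vertical translation commutes with $\cV$ and preserves complexity, so we may assume that the compact set lies in $\{y\ge1\}$. Factor $h$ as in Lemma~\ref{lem:vertical}, choose $\eta$ with $\eta\|a_i\|_\infty\le1$ for all $i$, and put
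\[
\widetilde h:=\sigma_{\lambda_r}^{V_\eta^ka_r}\cdots\sigma_{\lambda_1}^{V_\eta^ka_1}.
\]
All factors preserve vertical lines. By \eqref{eq:profile}, $\widetilde h=\cV^kh$ over every level-$k$ cell. Elsewhere, every factor fixes the points with $y\ge1$. Thus $\widetilde h=\cV^kh$ exactly on the compact set. By \eqref{eq:shear} and \eqref{eq:shearcost}, $\ell(\widetilde h)\le C(k+1)$, with $C$ independent of that set.

\smallskip\noindent\emph{Case 2: general $h$.}
The support lies in the interior of a tall triangle $\Delta$ contained in the open band. By Lemma~\ref{lem:factor} and Case~1, it suffices to treat a map $h$ supported in $\Delta$ that moves points parallel to a vector $(1,c)$. For small $\varepsilon>0$, put
\[
A(x,y):=(x,\,x+\varepsilon(y-cx)),\qquad F(x,y):=(x-y+\tfrac12,\,y).
\]
The first coordinate of $FA$ is $\frac12-\varepsilon(y-cx)$. Hence $h':=(FA)h(FA)^{-1}$ is vertical and supported in the open band.

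There is a vertical homeomorphism $\bar A$ of bounded complexity, compactly supported in the open band, that equals $A$ on $\Delta$. To see this, take a $3\times3$ rectangular grid in the band whose central cell contains $\Delta$ and whose outer rows are sufficiently tall. Cut each cell by a diagonal, move the four inner vertices by $A$, fix the others, and interpolate. Every triangle has a vertical side whose endpoints keep their order, so the result is a homeomorphism.

The map $h'':=\bar Ah\bar A^{-1}=AhA^{-1}=F^{-1}h'F$ is also supported in the open band. For a level-$k$ cell with image $I_0$, let $G$ be the affine extension of $R^k\times\id$ to the plane. Then
\[
G^{-1}FG(x,y)=\bigl(x+b^{-k}(\tfrac12-y),\,y\bigr)=:F_k(x,y)
\]
does not depend on the cell. Now $\cV^kh'$ is the product of the maps $G^{-1}h'G$ over these cells, and likewise for $h''$. Therefore $\cV^kh''=F_k^{-1}(\cV^kh')F_k$, and
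\[
\cV^kh=(\cV^k\bar A)^{-1}\,F_k^{-1}\,(\cV^kh')\,F_k\,(\cV^k\bar A).
\]
Since $F_k$ is affine, three applications of Case~1 finish the proof.
\end{proof}

With a third coordinate, the digits can stay in storage while $h$ acts, however complicated $h$ is.

\begin{proposition}[Parallel moves in space]\label{prop:space}
For every $h\in\cG$ we have $\ell(\cV h\times\id)\le\ell(h\times\id)+C$, where $C$ depends only on $M$.
\end{proposition}

\begin{proof}
Fix a cube $[-Y,Y]^3$. Let $a$ vanish on the active intervals, equal a constant $Y'$ on the idle ones, and be affine on each complementary interval. Choose $Y'$ so that $h$ is the identity for $y\ge Y'-Y$. Let $\Psi$ first apply $S_a$ to the coordinates $(x,y)$, and then apply $\Phi$, with $\eta=1$, to $(x,z)$. The length of $\Psi$ is bounded in terms of $M$.

Over an active interval, $\Psi(x,y,z)=(R(x),y,c_i+z)$ for all $y$ and all $|z|\le Y$. Every other point of the cube is sent to a fixed point of $h\times\id$. For idle intervals this holds because $y$ has become large, and for the rest because the first coordinate lies outside $\Int U$. Hence $\cV h\times\id=\Psi^{-1}(h\times\id)\Psi$ on the cube.
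\end{proof}

\subsection{From homeomorphisms to curves}\label{ss:curves}

Let $(\gamma_n)$ be separated. In this subsection, bounds may depend on $M$, $m$ and $\gamma_0$, but not on $n$. The discs $f_j(P_n)$ may touch, so we first trim them. Put $Q_n=[0,1]\times[-n-1,n+1]$. For numbers $0<s_n<\frac13$ to be chosen, write
\[
\phi_n(x):=s_n+(1-2s_n)x,\qquad X_n:=\phi_n^{-1}([0,1])\subset(-1,2).
\]

\begin{lemma}[Charts]\label{lem:charts}
There are numbers $s_n$ and orientation-preserving CPwL homeomorphisms $E_n$ of the plane, of bounded complexity and length, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item The curve $\gamma_n$ is affine on $[0,s_n]$ and on $[1-s_n,1]$, and maps $(s_n,1-s_n)$ into $\Int E_n(Q_n)$. For $x\in X_n\setminus(0,1)$ we have $E_n(x,0)=\gamma_n(\phi_n(x))$.
\item For $n\ge1$, the discs $f_jE_{n-1}(Q_{n-1})$ are pairwise disjoint and lie in $\Int E_n(Q_n)$. Their preimages under $\gamma_n$ are the intervals $\tau_j([s_{n-1},1-s_{n-1}])$.
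\end{enumerate}
\end{lemma}

\begin{proof}
We proceed by induction, also ensuring that $E_n(Q_n)\subset\Int P_n$. Choose a crosscut of $P_n$ with boundedly many edges that coincides with $\gamma_n$ near both ends. Apply Lemma~\ref{lem:ext}(a) on its two sides. This gives an orientation-preserving homeomorphism $E:[0,1]\times[-1,1]\to P_n$ with $E(t,0)=\gamma_n(t)$ for $t$ near $0$ and $1$. Extend $E$ by Lemma~\ref{lem:ext}(b). Its length is bounded by Lemma~\ref{lem:factor}.

Apart from two end segments on the axis, the curve $E^{-1}\gamma_n$ lies in a compact subset of the open rectangle. So do the discs $E^{-1}f_jE_{n-1}(Q_{n-1})$. For small $s_n$, these compact sets lie in the interior of
\[
[s_n,1-s_n]\times[-1+s_n,1-s_n].
\]
Let $E_n$ be $E$ precomposed with the coordinatewise increasing affine map of $Q_n$ onto this smaller rectangle. This gives (i) and the inclusion in (ii).

The discs in (ii) lie in the disjoint open sets $f_j(\Int P_{n-1})$. By separation, $\gamma_n$ meets the $j$th of these sets only along its $j$th copy. The statement about preimages now follows from (i) at stage $n-1$.
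\end{proof}

Define increasing homeomorphisms $\theta_n:X_n\to[0,1]$ as follows. Let $\theta_0=\phi_0$. For $n\ge1$, let $\theta_n=\phi_n$ outside $(0,1)$, let $\theta_ng_j=\tau_j\theta_{n-1}$ on $[0,1]$, and interpolate affinely on the $M+1$ remaining gaps. Also put
\[
G_j(x,y):=(g_j(x),(-1)^{\epsilon_j}y).
\]

\begin{lemma}[Recursive straightening]\label{lem:rec}
There are homeomorphisms $\psi_n$ of bounded complexity, supported in $Q_n$, such that the maps
\begin{equation}\label{eq:hn}
h_0:=\psi_0,\qquad h_n:=\psi_n\prod_{j=0}^{M-1}G_jh_{n-1}G_j^{-1}
\end{equation}
satisfy $E_nh_n(x,0)=\gamma_n(\theta_n(x))$ for all $x\in X_n$.
\end{lemma}

\begin{proof}
Let $\psi_n$ be the identity outside $\Int Q_n$. For $n\ge1$, prescribe
\[
\psi_n=E_n^{-1}f_jE_{n-1}G_j^{-1}\quad\text{on the rectangle }G_j(Q_{n-1}).
\]
On the rest of $[0,1]\times\{0\}$, which is all of it when $n=0$, prescribe $\psi_n(x,0)=E_n^{-1}\gamma_n(\theta_n(x))$.

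By Lemma~\ref{lem:charts}, these prescriptions agree at the junctions and define an injective map. Its complexity is bounded, since for $n\ge1$ the gaps correspond only to connectors and end segments of copies.

The rectangles and gaps form a chain that joins the two sides of $Q_n$ and leaves an upper and a lower polygonal disc. The same holds for the image chain. By the choice of $\epsilon_j$, the map preserves orientation on each rectangle. It therefore carries the boundaries of the upper and lower discs to the corresponding boundaries in the image. Extend it over these discs by Lemma~\ref{lem:ext}(a).

Inductively, $h_n$ is supported in $Q_n$, and the factors under the product sign in \eqref{eq:hn} have disjoint supports. The required identity holds by definition for $n=0$, on the gaps, and outside $(0,1)$. For $x=g_j(\xi)$ with $\xi\in[0,1]$, induction and \eqref{eq:ref} give
\[
E_nh_n(x,0)=f_jE_{n-1}h_{n-1}(\xi,0)=f_j\gamma_{n-1}(\theta_{n-1}(\xi))=\gamma_n(\theta_n(x)).\qedhere
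\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\rho(x,y)=(x+2,-y)$. For $h$ compactly supported in $I_0\times\R$, let $\widehat h:=h\,\rho h\rho^{-1}\in\cG$. This map acts by $h$ over $I_0$ and by its mirror image over $I_1$. By the definition of $R$, recursion \eqref{eq:hn} becomes
\[
\widehat h_n=\widehat\psi_n\,\cV\widehat h_{n-1}
=\widehat\psi_n\,(\cV\widehat\psi_{n-1})\cdots(\cV^n\widehat\psi_0).
\]
Apply Proposition~\ref{prop:plane} to the last expression. Apply Lemma~\ref{lem:factor} and Proposition~\ref{prop:space} inductively to the middle one. We obtain
\[
\ell(\widehat h_n)\le C\sum_{k=0}^n(k+1)=O(n^2),\qquad \ell(\widehat h_n\times\id)=O(n).
\]
The same bounds hold for $H_n:=E_n\widehat h_n$. Since $X_n$ is disjoint from $I_1$, we have $H_n(x,0)=\gamma_n(\theta_n(x))$ on $X_n$.

It remains to remove the reparametrization $\theta_n$. Consider the straight refinement sequence $\gamma_n'(t)=(t,0)$, with maps $f_j'=\tau_j\times\id$. The affine charts $E_n'=\phi_n\times\id$ satisfy (i) and (ii) of Lemma~\ref{lem:charts} with the same numbers $s_n$, and so lead to the same $\theta_n$. The preceding construction gives $H_n'$ with the same length bounds and with $H_n'(x,0)=(\theta_n(x),0)$. Hence
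\[
H_n(H_n')^{-1}(t,0)=\gamma_n(t),\qquad t\in[0,1].
\]
On this compact segment, the map agrees with a planar flow of depth $O(n^2)$, and its product with the identity agrees with a flow in $\R^3$ of depth $O(n)$.
\end{proof}

\section{Corollaries and applications}\label{sec:app}

\subsection{Polygonal generators}

\begin{proposition}\label{prop:turning}
A polygonal generator made of contracting similarities is turning unless its vertices are collinear.
\end{proposition}

\begin{proof}
The curves stay in a large invariant disc, and $f_0$ and $f_{M-1}$ have the distinct fixed points $0$ and $e$. Let $O_j$ be the orthogonal part of $f_j$, so that $O_je$ is the direction of $p_{j+1}-p_j$.

Suppose that the generator is not turning. Words of length one show that the $O_j$ include at most one rotation $O$ and at most one reflection $O'$. If only one of these occurs, then all edges are parallel. If both occur, words of length two give $O^2=(O')^2=I$, so $Oe=\pm e$. Since the edges sum to $e$, the vector $O'e$ is parallel to $e$ as well.
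\end{proof}

\begin{example}[Koch curve]
Here $p_1=(\frac13,0)$, $p_2=(\frac12,\frac{\sqrt3}6)$ and $p_3=(\frac23,0)$, and the four similarities preserve orientation. The sequence is turning by Proposition~\ref{prop:turning}. For every $n$, let $P_n=P$ be the convex kite with vertices
\[
0,\qquad(\tfrac12,-\tfrac{\sqrt3}6),\qquad e,\qquad(\tfrac12,\tfrac{\sqrt3}2).
\]
Then $f_0(P)=\frac13P$, and $f_1(P)$ has vertices $p_1$, $(\frac12,\frac{\sqrt3}{18})$, $p_2$ and $(\frac16,\frac{\sqrt3}6)$. Both lie in $P\cap\{x\le\frac12\}$, on opposite sides of the line through $p_1$ and $(\frac16,\frac{\sqrt3}6)$. The other two kites are their mirror images in $x=\frac12$. Since $p_1,p_2,p_3\in\Int P$, induction shows that every $\gamma_n$ is a crosscut of $P$. Thus the sequence is separated.
\end{example}

\begin{example}[Hilbert curve]
Following \cite{loop}, take $\tau_j(t)=(t+2j)/7$ and straight connectors, and let $f_0,\dots,f_3$ send $(x,y)$ to
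\[
\tfrac12(y,x),\qquad\tfrac12(x,y+1),\qquad\tfrac12(x+1,y+1),\qquad\tfrac12(2-y,1-x).
\]
Start the indexing at the polygon through the centers of the four quarter squares. The orthogonal parts of $f_0$ and $f_3$ are distinct reflections, and their fixed points are $0$ and $e$. Hence the sequence is turning.

With $r_n=2^{-n-2}$, the arc $\gamma_n$ lies in $[r_n,1-r_n]^2$ and joins the two lower corners of that square. Let $P_n$ be the unit square with square notches of side $r_n$ cut from its two lower corners. Then $\gamma_n$ is a crosscut of $P_n$. The discs $f_j(P_n)$ are notched quarter squares contained in $P_{n+1}$, and the connectors run along the edges of their notches. Thus the sequence is separated.
\end{example}

\begin{example}[Gosper curve]
In the two-state description of \cite{loop}, the curve of state $A$ contains copies of its predecessor in branches $0$ and $3$. The two similarities have different fixed points, and their angles differ by $2\pi/3$. Regarding the other branches as connectors, we obtain a turning sequence, so the lower bounds apply. We do not claim a matching upper bound in this case.
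\end{example}

\subsection{Layers with many pieces}

\begin{corollary}
Let $(\gamma_n)$ be turning and separated. For large $n$, uniformly in $2\le K\le2^{cn}$, the least number of plane homeomorphisms with at most $K$ pieces whose composition carries a segment onto $\gamma_n$ is $\asymp n^2/\log K$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a). For the upper bound, cut the planar flow of Theorem~\ref{thm:main}(b) into blocks of $\lfloor\log_2K\rfloor$ layers.
\end{proof}

\subsection{Approximation of the limit curve}

The quadratic cost persists when exactness is dropped.

\begin{corollary}
Consider a polygonal generator made of contracting similarities with non-collinear vertices, and assume that $\Gamma=\lim\gamma_n$ is an arc. For small $\varepsilon>0$, every planar flow $H$ with
\[
\sup_{0\le t\le1}|H(te)-\Gamma(t)|\le\varepsilon
\]
has depth at least $c\log^2(1/\varepsilon)$. If the generator is separated, as for the Koch curve, then this order is attained, while depth $O(\log(1/\varepsilon))$ suffices in $\R^3$.
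\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}(b), since $\gamma_n\to\Gamma$ uniformly at a geometric rate.

For the lower bound, work in the parameter triangle $\{s<t\}$. Let $Z_1$ be the union of the segments from $(0,1)$ to the points $(j/M,(j+1)/M)$, and put
\[
Z_i:=\bigcup_{|w|<i}(\tau_w\times\tau_w)(Z_1).
\]
These sets are connected, and $(\tau_w\times\tau_w)(Z_i)\subset Z_{i+|w|}$. Since $\Gamma\tau_j=f_j\Gamma$, identity \eqref{eq:angles} holds with $\Gamma$ on both sides. As before, the oscillation of $\Theta_\Gamma$ on $Z_i$ is at least $\delta\lfloor(i-1)/q\rfloor$.

Let $r$ be the least contraction ratio. By injectivity, compactness of $Z_1$ and self-similarity, there is $c_0>0$ such that $|\Gamma(t)-\Gamma(s)|\ge c_0r^i$ on $Z_i$. Take the largest $n$ with $c_0r^n>2\varepsilon$, so that $n\asymp\log(1/\varepsilon)$. Put $\gamma(t)=H(te)$. On $Z_n$, corresponding chords of $\gamma$ and $\Gamma$ make an angle less than $\pi/2$. By connectedness, we may normalize the arguments so that $|\Theta_\gamma-\Theta_\Gamma|<\pi/2$ throughout $Z_n$.

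Choose $D$, $p$, $k$ and the $2^k$ words $w$ as in Lemma~\ref{lem:growth}, with $D$ containing the $c_0$-neighborhood of $\Gamma$. Each subarc $\gamma\circ\tau_w$ lies in $\Int f_w(D)$ and has twist at least $\delta\lfloor(n-pk-1)/q\rfloor-\pi$. Corollary~\ref{cor:count}(a), with $K=2$, shows that the depth is at least a constant times $n^2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the Koch and Hilbert polygons, an invertible network confined to the plane needs depth of order $n^2$, and one extra coordinate reduces this to order $n$. The two constructions show where the factor $n$ is spent. In the plane, the digits of a cell are stored and retrieved again at every level of refinement. In space they are stored once. The twisting inequality shows that no other planar arrangement does better, whatever its weights.

Several questions remain. Our upper bounds use adjustable activation slopes and give no estimate for the weights. They also assume polygonal separation, and we do not know whether $O(n^2)$ holds for every similarity generator with simple iterates. Finally, the lower bound uses the injectivity of the layers. It is open whether non-invertible CPwL self-maps of the plane, each with boundedly many pieces, can generate the Koch polygon in $O(n)$ steps.

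\end{document}
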